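# On the approximability of reflective paths in polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior-reflective Newton method of Coleman and Li searches along a path that bounces off the faces of a box, and a closed formula gives every point of this path. We ask how accurately the endpoint of a reflective step can be computed when the box is replaced by a polyhedron. Let $\delta$ bound the spectral norm of the matrix of absolute cosines between distinct constraints within reach of the step. For $0<\delta\le 1/2$, and for paths that undergo mirror reflection at one facet at a time, we determine the answer exactly. One projection, over-relaxed by the factor $2(1-\delta^2)$, locates the endpoint to within $2\delta\sqrt{1-\delta^2}$ times the step length, whatever the dimension and the number of reflections. Achieving any smaller constant is PSPACE-hard, even near a single vertex of a parallelepiped. The hard instances have growing dimension and pass exponentially close to intersections of facets.

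*Keywords:* Reflective line search; Linear constraints; Polyhedral billiards; Hardness of approximation

## 1. Introduction

We study the cost of following a reflective path for the problem

$$\min f(x),\qquad x\in\mathscr F=\{x\in\mathbb R^n: a_i^Tx\ge b_i\ \text{ for all } i\}. \tag{1.1}$$

Given a strictly feasible point $x$ and a step $s$, the *reflective path* $\gamma(\alpha)$ leaves $x$ with velocity $s$ and obeys the mirror law at each facet it meets. Coleman and Li [3] based their method for bound constraints on a line search along this path. In a box there is no need to visit the breakpoints, since $\gamma(\alpha)=R(x+\alpha s)$ for an explicit componentwise map $R$ [3, Fig. 6]. In their last section they suggest a reflective search for problems with linear constraints, and leave the efficient calculation of the path open. They do not write down a reflection law for that case. We use the mirror law, which is theirs in a box.

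What can take the place of $R$ when the corners are not right angles, and how accurate can a polynomial-time substitute be?

We measure the departure from right angles by the *skewness* of the step (Definition 2), which is zero for a short step in a box. Suppose that the path meets one facet at a time and that the skewness is at most $\delta\in(0,1/2]$. Let $\Pi$ be the projection onto $\mathscr F$, and put

$$R_\delta(y)=y+2(1-\delta^2)\bigl(\Pi(y)-y\bigr). \tag{1.2}$$

We prove that

$$\|\gamma(1)-R_\delta(x+s)\|\le 2\delta\sqrt{1-\delta^2}\,\|s\|. \tag{1.3}$$

Our main result, Theorem 9, is that no polynomial-time algorithm improves the constant in (1.3) unless P = PSPACE. The data are exact rationals and the path is unique, so the obstruction is computational. It is also PSPACE-hard to approximate the outcome of one reflective line search on a well-conditioned convex quadratic (Corollary 10). These are worst-case statements in which $n$ is part of the input.

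Reflective paths are billiard trajectories, and they are also used for sampling [8]. Sinai [17] bounded the number of reflections in a polyhedral cone. Burago and Ivanov [2] showed that this number can be exponential even when the facets are almost orthogonal. The clocks in Section 4 use their idea of doubling the number of collisions with each new facet. Lange [12] characterized the polytopes whose billiard flow is continuous, and the planar example in Section 2 is the familiar discontinuity behind that result.

A large number of reflections does not by itself make a path hard to evaluate, as the map $R$ and Eppstein's algorithm for octagonal mirror systems [6] show. The published hardness and universality results known to us use nonconvex systems of mirrors [13,16] or colliding balls [5,7]. We know of no earlier threshold for approximation. Maps of the form (1.2) are classical: they occur in relaxation methods [15], and in Moreau's impact law [14], where $1-2\delta^2$ would be the restitution coefficient. What is new is the bound (1.3) and its optimality among all polynomial-time algorithms.

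Section 2 gives the definitions and an example that explains the constant. In Section 3 we prove (1.3). In Section 4 we show that an idealized, triangular reflection law can evaluate quantified Boolean formulas, and in Section 5 we transfer this computation to a parallelepiped. The threshold and its consequences are established in Section 6. Section 7 contains some closing remarks.

Unmarked norms are Euclidean or spectral, $e_i$ is the $i$th coordinate vector, and $t_+=\max(t,0)$. For a matrix $G$, $\operatorname{diag}(G)$ is its diagonal part. All inputs are rational and written in binary. Two published results are used. The projection onto a rational polyhedron can be computed exactly in polynomial time [11], and deciding the truth of a quantified Boolean formula is PSPACE-complete [18].

## 2. Reflective paths and a planar example

Let $\sigma_i(y)=y-2(a_i^Ty-b_i)a_i/\|a_i\|^2$ be the reflection in the $i$th constraint hyperplane.

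**Definition 1.** The path $\gamma:[0,1]\to\mathscr F$ is *regular* if it is strictly feasible except at finitely many breakpoints $0<t_1<\dots<t_K<1$, and exactly one constraint $i_k$ is tight at $t_k$. It has *clearance* $\mu>0$ if, at each of the times $0,t_1,\dots,t_K,1$, every constraint hyperplane that is not tight is at distance at least $\mu$.

A regular path consists of the affine pieces

$$\ell_0(\alpha)=x+\alpha s,\qquad \ell_k=\sigma_{i_k}\circ\ell_{k-1}. \tag{2.1}$$

We regard each piece as defined on the whole interval.

**Definition 2.** Let $J$ be the set of constraints whose hyperplanes lie within distance $\|s\|$ of $x$. For $i,j\in J$ put

$$E_{ii}=0,\qquad E_{ij}=\frac{|a_i^Ta_j|}{\|a_i\|\,\|a_j\|}\quad(i\ne j).$$

The *skewness* of the step is $\|E\|$.

Only constraints in $J$ can be met by the path. Skewness less than one forces their normals to be linearly independent.

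The constant in (1.3) comes from the plane. Let $\pi/6<\psi<\pi/4$ and consider the wedge

$$r\cos\psi\pm z\sin\psi\ge0. \tag{2.2}$$

The cosine between its two normals is $\delta'=\cos2\psi\in(0,1/2)$. A path with velocity $(-1,0)$ and $z<0$ meets the $+$ facet first and leaves it with velocity $(\cos2\psi,\sin2\psi)$. The $+$ and $-$ slacks now change at the rates $\cos\psi>0$ and $\cos3\psi<0$, so a second reflection follows. After it the two rates are $-\cos5\psi>0$ and $-\cos3\psi>0$, and the velocity is

$$(-\cos4\psi,\ \sin4\psi)=\bigl(1-2\delta'^2,\ 2\delta'\sqrt{1-\delta'^2}\bigr). \tag{2.3}$$

For $z>0$ the last component has the opposite sign. When the path starts very near the vertex, $R_{\delta'}$ returns essentially the midpoint of the two outcomes.

We must therefore show two things: no corner of the same skewness is worse than this wedge, and it can be intractable to tell on which side of the vertex the path passes.

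## 3. Approximation by an over-relaxed projection

In this section the path is regular, its skewness is at most $\delta<1$, and the normals have unit length. Let $A$ and $b$ collect the constraints in $J$, and put

$$G=AA^T,\qquad y=x+s,\qquad u=Ay-b.$$

Since $\|G-I\|\le\|E\|<1$, the matrix $G$ is positive definite. We write $\|v\|_G=\|A^Tv\|$.

We first show that the entire history of the path can be summarized by one linear complementarity problem. When every constraint is met exactly once, this reduces to the classical triangular formula for a product of reflections [4,9].

**Lemma 1.** *There are a vector $r\ge0$ and numbers $\omega_{ij}\ge0$ $(i\neq j)$, with $\omega_{ij}+\omega_{ji}=1$, such that*

$$\gamma(1)=y+2A^Tr,\qquad u+Br\ge0,\qquad r^T(u+Br)=0, \tag{3.1}$$

*where $B_{ii}=1$ and $B_{ij}=2\omega_{ij}G_{ij}$ for $i\ne j$.*

**Proof.** The slack of constraint $i_k$ decreases along $\ell_{k-1}$ and vanishes at $t_k<1$. Its value at $\alpha=1$ is therefore $-\nu_k$ for some $\nu_k>0$, and $\ell_k(1)=\ell_{k-1}(1)+2\nu_ka_{i_k}$. Thus

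$$u_{i_k}+\nu_k+2\sum_{h<k}G_{i_ki_h}\nu_h=0. \tag{3.2}$$

Let $r_i$ be the sum of the $\nu_k$ with $i_k=i$. Then $\gamma(1)=y+2A^Tr$.

If $r_ir_j>0$, define

$$\omega_{ij}=\frac1{r_ir_j}\sum_{h<k,\ i_k=i,\ i_h=j}\nu_k\nu_h .$$

If $r_i=0<r_j$, put $\omega_{ij}=1$ and $\omega_{ji}=0$. If $r_i=r_j=0$, put $\omega_{ij}=1/2$. In all cases $\omega_{ij}+\omega_{ji}=1$.

Multiply (3.2) by $\nu_k$ and sum over the $k$ with $i_k=i$. The terms $\nu_k^2$, together with the terms having $i_h=i$, add up to $r_i^2$. Hence

$$r_iu_i+r_i^2+2\sum_{j\ne i}G_{ij}\omega_{ij}r_ir_j=0,$$

that is, $r_i(u+Br)_i=0$. Finally, if $r_i=0$ then $(u+Br)_i=(u+2Gr)_i$. This is the $i$th slack of $\gamma(1)$, which is nonnegative. □

The symmetric part of $B$ is $G$, so the order of the reflections enters only through the skew-symmetric matrix $S=B-G$. The next result bounds this matrix. Put $\beta=\arcsin\delta$.

**Lemma 2.** *For all real vectors $p$ and $q$, $\ |p^TSq|\le\tan\beta\,\|p\|_G\|q\|_G$.*

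**Proof.** For a complex unit vector $z$,

$$|z^*Bz-1|\le\sum_{i\ne j}2\omega_{ij}E_{ij}|z_i||z_j|=\sum_{i\ne j}E_{ij}|z_i||z_j|\le\delta .$$

The disc with center $1$ and radius $\delta$ lies in the sector of half-angle $\beta$ about the positive real axis. Therefore $|\operatorname{Im}z^*Bz|\le\tan\beta\,\operatorname{Re}z^*Bz$ for every complex $z$. Taking $z=p+\mathrm iq$ gives

$$2|p^TSq|\le\tan\beta\,(\|p\|_G^2+\|q\|_G^2).$$

This proves the claim when $\|p\|_G=\|q\|_G=1$, and the general case follows by homogeneity. □

We can now prove (1.3) in a slightly stronger form.

**Theorem 3.** *If the path is regular and the skewness of the step is at most $\delta<1/\sqrt2$, then*

$$\|\gamma(1)-R_\delta(x+s)\|\le2\delta\sqrt{1-\delta^2}\ \operatorname{dist}(x+s,\mathscr F).$$

**Proof.** Since $\|\Pi(y)-x\|\le\|s\|$, every constraint tight at $\Pi(y)$ belongs to $J$. The optimality conditions for the projection give $\lambda\ge0$ with

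$$\Pi(y)=y+A^T\lambda,\qquad u+G\lambda\ge0,\qquad\lambda^T(u+G\lambda)=0. \tag{3.3}$$

Put $v=r-\lambda$ and $d=\|\lambda\|_G=\operatorname{dist}(y,\mathscr F)$. As $1-2\delta^2=\cos2\beta$,

$$\gamma(1)-R_\delta(y)=A^T\bigl(\lambda+2v-(\cos2\beta)\lambda\bigr). \tag{3.4}$$

We derive two inequalities from (3.1) and (3.3). First, $r^T(u+Gr)=r^T(u+Br)=0$, so $r^TGv=-r^T(u+G\lambda)\le0$. Hence

$$\|\lambda+2v\|_G^2=d^2+4r^TGv\le d^2. \tag{3.5}$$

Second,

$$v^T(Br-G\lambda)=-\lambda^T(u+Br)-r^T(u+G\lambda)\le0.$$

Since $Br-G\lambda=Gv+Sr$ and $v^TSr=v^TS\lambda$, this says that

$$\|v\|_G^2\le-v^TS\lambda. \tag{3.6}$$

If $d=0$, the theorem follows from (3.4) and (3.5). Otherwise write $\lambda+2v=\xi_1\lambda+q$ with $q^TG\lambda=0$, and put $\xi_2=\|q\|_G/d$. By (3.6) and Lemma 2,

$$d^2\bigl((\xi_1-1)^2+\xi_2^2\bigr)=4\|v\|_G^2\le-2q^TS\lambda\le2d^2\xi_2\tan\beta .$$

Together with (3.5), this places $\xi=(\xi_1,\xi_2)$ in the lens

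$$\xi_1^2+\xi_2^2\le1,\qquad(\xi_1-1)^2+(\xi_2-\tan\beta)^2\le\tan^2\beta .$$

By (3.4), the error is $d$ times the distance from $\xi$ to $C=(\cos2\beta,0)$.

If $\beta=0$, the lens is the single point $C$. Otherwise it is bounded by two circular arcs, which meet at $(1,0)$ and $(\cos2\beta,\sin2\beta)$. On either circle, the only local maximum of the distance to $C$ is at the farthest point of that circle. For the unit circle this point is $(-1,0)$. For the other circle it has first coordinate greater than $1$. Neither point is in the lens.

The maximum over the lens is therefore attained at a corner. Since $\beta<\pi/4$, it equals

$$\max(1-\cos2\beta,\ \sin2\beta)=\sin2\beta=2\delta\sqrt{1-\delta^2}.\qquad\square$$

## 4. Reflection in a triangular system

For the lower bound it is convenient to work with slacks and to allow a more general reflection law.

**Definition 3.** Let $Q$ be an $N\times N$ matrix with unit diagonal, and let $\Sigma_i=I-2Qe_ie_i^T$. A *$Q$-path* on $[0,\tau]$ is a continuous map $w$ with successive affine pieces $\ell_0,\dots,\ell_K$ and breakpoints $0<t_1<\dots<t_K<\tau$, such that

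- $w(t)>0$ away from the breakpoints;
- at $t_k$ exactly one coordinate $i_k$ vanishes, and $\ell_k=\Sigma_{i_k}\ell_{k-1}$.

It has *clearance* $\mu$ if all nonzero coordinates at the times $0,t_1,\dots,t_K,\tau$ are at least $\mu$.

Let $A$ be nonsingular and $G=AA^T$. By (2.1), the map $\gamma\mapsto A\gamma$ identifies the regular reflective paths in the cone $Ax\ge0$ with the $Q$-paths for

$$Q=G\operatorname{diag}(G)^{-1}. \tag{4.1}$$

In this section $Q$ is instead a lower triangular matrix $L$. A reflection then affects later coordinates but not earlier ones, and the coordinates can be designed one after another.

We first describe the computation to be simulated. There is an ordered list of one-bit *registers*, all initially $0$. Each register has two *inputs*, and each input is an earlier register or the constant $0$. There are two instructions:

- *set* stores the NAND of the inputs, and is legal if the register holds $0$;
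- *clear* stores $0$, and is legal if the register holds the NAND of its inputs.

A *periodic program* is a list of lines, scanned once in each round $\rho=0,\dots,4^m-1$. A line consists of one instruction and a residue class modulo $4^k$, for some $0\le k\le m$. It is executed in the rounds belonging to that class. The next lemma uses Bennett's device of erasing a value by computing it again [1].

**Lemma 4.** *From a quantified Boolean formula one can construct, in polynomial time, a periodic program that executes only legal instructions. At termination the last register holds $0$ if the formula is true and $1$ if it is false, and all other registers hold $0$.*

**Proof.** We may assume that the formula is $\exists X_m\forall X_{m-1}\cdots\exists X_2\forall X_1\,\Phi_0$, where $m$ is even and $\Phi_0$ is a NAND circuit. Define

$$\Phi_k=\operatorname{NAND}\bigl(\Phi_{k-1}|_{X_k=0},\ \Phi_{k-1}|_{X_k=1}\bigr)=\exists X_k\,\neg\Phi_{k-1}.$$

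Then $\Phi_m$ is the value of the formula. The registers, in order, are:

- $X_1,\dots,X_m$, each with inputs $(0,0)$;
- the gates of $\Phi_0$ in topological order, the output gate being called $F_0$;
- for $k=1,\dots,m$, registers $U_k,V_k,F_k$ with respective inputs $(F_{k-1},F_{k-1})$, $(U_k,U_k)$ and $(V_k,F_{k-1})$;
- a last register $Y$ with inputs $(F_m,F_m)$.

Let $d_1,\dots,d_m$ be the base-4 digits of $\rho$, least significant first. The program is given in Fig. 1. Each condition there fixes an initial string of digits, so it is a residue class of the required kind.

> 1. For $k=1,\dots,m$, if $d_1=\dots=d_{k-1}=0$: set $X_k$ if $d_k=1$; clear $X_k$ if $d_k=2$.
> 2. Set the gates of $\Phi_0$ in order.
> 3. For $k=1,\dots,m$, if $d_1=\dots=d_{k-1}=1$: set $U_k$ if $d_k=0$; set $V_k$ and then $F_k$ if $d_k=1$; clear $U_k$ if $d_k=2$.
> 4. Set $Y$ if $d_1=\dots=d_m=1$.
> 5. For $k=m,\dots,1$: clear $F_k$ and then $V_k$ if $d_1=\dots=d_k=1$.
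> 6. Clear the gates of $\Phi_0$ in reverse order.
>
> Fig. 1. One round of the periodic program.

After step 1, $X_k=1$ exactly when $d_k=1$. Steps 5 and 6 clear registers that were set in the same round and whose inputs have not changed since. Thus only the instructions on the $U_k$ could be illegal.

We show by induction on $k$ that these are legal, and that $F_k=\Phi_k(X_{k+1},\dots,X_m)$ after step 3 whenever $d_1=\dots=d_k=1$. The case $k=0$ is step 2. For the induction step, fix $d_{k+1},\dots,d_m$ and consider the three rounds with $d_1=\dots=d_{k-1}=1$ and $d_k=0,1,2$. The first stores $\neg\Phi_{k-1}|_{X_k=0}$ in $U_k$. In the second, $V_k=\Phi_{k-1}|_{X_k=0}$ and $F_{k-1}=\Phi_{k-1}|_{X_k=1}$, so $F_k=\Phi_k$. In the third, $X_k=0$ again, so clearing $U_k$ is legal.

Step 4 is executed once and stores $\neg\Phi_m$. Every other set instruction has a matching clear. □

**Lemma 5.** *From a quantified Boolean formula one can construct, in polynomial time, an integer $T\ge2$, a unit lower triangular $N\times N$ matrix $L$ with $|L_{ij}|\le1$, and an affine map $\ell_0$ with $\ell_0(0)\in\{1,\dots,T\}^N$ and $\ell_0'\in\{0,-1\}^N$, such that the following holds. For every $\tau\ge T$ there is an $L$-path $w$ on $[0,\tau]$ with first piece $\ell_0$, and*

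(a) *its breakpoints are integers less than $T$, it has clearance $1$, and $\|w'\|_\infty\le2$;*

(b) *$w_N\le28$ at all times;*

(c) *for $t\ge T$ every coordinate is at least $1$, and $w_N(t)$ equals $8$ if the formula is true and $24$ if it is false.*

**Proof.** For a finite set $\mathcal T$ write $[\mathcal T](t)=\sum_{a\in\mathcal T}(t-a)_+$. We construct disjoint sets $\mathcal T_1,\dots,\mathcal T_N$ of positive integers and functions

$$w_i=(\ell_0)_i+2[\mathcal T_i]+2\sum_{j<i}L_{ij}[\mathcal T_j] \tag{4.2}$$

such that $w_i$ is positive off $\mathcal T_i$ and vanishes, with left slope $-1$, on $\mathcal T_i$. At a time in $\mathcal T_i$ the velocity then jumps by $2Le_i=-2w_i'(t-)Le_i$, so $w$ is an $L$-path.

*Clocks.* Consider a progression $\mathcal C=\{a+kP:0\le k<2^r\}$ with positive integers $a$ and $P$, and let $a'=a+2^rP$. Introduce the two coordinates $|t-a|$ and $|t-a'|$, which have the form (4.2). For $j=1,\dots,r$ put

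$$p_j=2^{r-j}P,\qquad\mathcal D_j=\{a+2kp_j:0\le k\le2^{j-1}\},\qquad\mathcal M_j=\{a+(2k+1)p_j:0\le k<2^{j-1}\},$$

and introduce the coordinate

$$p_j-2[\mathcal D_j]+[\{a,a'\}]+2[\mathcal M_j].$$

It equals $p_j$ outside $[a,a']$. Inside this interval it is a triangular wave with slopes $\pm1$, peaks on $\mathcal D_j$ and zeros on $\mathcal M_j$. It has the form (4.2), because $\mathcal D_j$ is the disjoint union of the preceding zero sets.

We call these $r+2$ coordinates the *clock* for $\mathcal C$. Their zero sets, with $\{a'\}$ omitted, partition $\mathcal C$. Multiples of $[\mathcal C]$ may therefore be used in later coordinates.

*One instruction.* For $h\in\{0,1,2\}$ define

$$\varphi_h(t)=8-2h-t_++(t-5)_+-(t-13)_+-2(t-24)_+-(t-56)_++2[\mathcal Z_h](t),$$

where the sets $\mathcal Z_h$ are given in Table 1. The function $\varphi_h$ is constant for $t\le0$ and for $t\ge56$, and it is linear between consecutive times listed in its row. It vanishes exactly on $\mathcal Z_h$, where its slope changes from $-1$ to $1$.

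Table 1. Zeros and values of $\varphi_h$

| $h$ | $\mathcal Z_h$ | $t=0$ | $t=5$ | $t=13$ | $t=24$ | $t=56$ |
|---|---|---|---|---|---|---|
| 0 | $\{16,32\}$ | 8 | 3 | 3 | 8 | 24 |
| 1 | $\{14,34\}$ | 6 | 1 | 1 | 10 | 22 |
| 2 | $\{4,52\}$ | 4 | 1 | 17 | 28 | 4 |

The function $g_h=(\varphi_h-8+2h)/16$ takes values in $[-1/2,3/2]$ and starts at $0$. It ends at $1$ if $h<2$ and at $0$ if $h=2$. Its final value is thus the NAND of two bits whose sum is $h$.

*Registers.* Take the program of Lemma 4, with lines $\nu=0,\dots,q-1$. Assign to line $\nu$ in round $\rho$ the window $[t_0,t_0+56]$, where $t_0=1+64(q\rho+\nu)$. These windows are disjoint.

For each register define a signal $Z(t)$. While the register is being set or cleared, let $h$ be the sum of its input bits. Put $Z(t)=g_h(t-t_0)$ for a set, and $Z(t)=g_h(56-(t-t_0))$ for a clear. At other times let $Z(t)$ be the stored bit. Since all instructions are legal, $Z$ is continuous. The coordinate of the register is

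$$8-2Z^{(1)}-2Z^{(2)}+16Z, \tag{4.3}$$

where $Z^{(1)}$ and $Z^{(2)}$ are the signals of its inputs.

While the register is being set or cleared its inputs are constant, and (4.3) is a translate of $\varphi_h$ or of its time reversal. At other times $Z\in\{0,1\}$, so (4.3) lies in $[2,26]$ and has slope at most $1/2$ in absolute value.

It remains to put (4.3) in the form (4.2). The slope of $16Z$ jumps by $2$ at each zero of (4.3). Its other jumps are $-1,1,-1,-2,-1$. They occur at the offsets $0,5,13,24,56$ of a set window, and at the offsets $56,51,43,32,0$ of a clear window. They do not depend on $h$.

For a fixed line and a fixed offset, these times form a progression with difference $64q\cdot4^k$ and $4^{m-k}$ terms. Provide a clock for each of these $5q$ progressions. List all clock coordinates first, followed by the register coordinates in their order. Then every coordinate has the form (4.2) with $|L_{ij}|\le1$. The entries of $L$ and $\ell_0$ are read off from the program without running it, and $N$ is polynomial.

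*Disjointness.* All zeros of the clock for line $\nu$ and offset $o$ are congruent to $1+64\nu+o$ modulo $64q$. Different clocks therefore have different zeros. A register coordinate vanishes only in its own windows, and never at one of the five clock offsets of the line. Hence the sets $\mathcal T_i$ are disjoint.

All their elements are less than $T=128q\cdot4^m$. At integer times every coordinate is either $0$ or at least $1$, and after time $T$ no coordinate decreases. The final value of $w_N$ is $8+16Y$. Statements (a)–(c) follow. □

## 5. Hard instances in a parallelepiped

A nondiagonal triangular matrix is not of the form (4.1). After a diagonal scaling of Klee–Minty type [10], however, it is a limit of such matrices. We need a technical result showing that polynomially many bits of accuracy preserve exponentially many reflections.

**Lemma 6.** *Let $w$ be a $Q$-path on $[0,\tau]$ with $K$ breakpoints and clearance $\mu$. Let $\Lambda\ge2$ be an upper bound for $K$, $\tau$, $1/\mu$, $\max_k\|\ell_k'\|_\infty$ and $\max_{[0,\tau]}\|\ell_0\|_\infty$, and for the $\infty$-norm of every product of at most $K$ matrices $\Sigma_i$. Let $0<\chi\le1$, and suppose that $\tilde Q$ has unit diagonal and*

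$$|\tilde Q_{ij}-Q_{ij}|\le\eta=\chi/(32\Lambda^8)\quad\text{for all }i,j.$$

*Then there is a $\tilde Q$-path $\tilde w$ on $[0,\tau]$ with the same first piece, with clearance $\mu/2$, and with $\|\tilde w(t)-w(t)\|_\infty\le\chi$ for all $t$.*

**Proof.** Put $\tilde\ell_0=\ell_0$ and $\tilde\ell_k=\tilde\Sigma_{i_k}\tilde\ell_{k-1}$. Expand this product in the differences $\tilde\Sigma_i-\Sigma_i$, which have $\infty$-norm at most $2\eta$. A term with $j$ differences has norm at most $\Lambda^{j+1}(2\eta)^j$. Since $2K\Lambda\eta\le1$, on $[0,\tau]$ we obtain

$$\|\tilde\ell_k-\ell_k\|_\infty\le\Lambda^2\bigl((1+2\Lambda\eta)^K-1\bigr)\le4\Lambda^4\eta=\frac{\chi}{8\Lambda^4}=:e .$$

Let $\Delta=2e\tau/\mu$. Then $\Delta\le\mu/(4\Lambda)$ and $e\le\mu/8$.

Write $t_0=0$ and $t_{K+1}=\tau$. Coordinate $i_k$ vanishes at $t_k$ and is at least $\mu$ at $t_{k-1}$ and $t_{k+1}$. Hence these times are at least $\mu/\Lambda$ from $t_k$, and coordinate $i_k$ of $\ell_{k-1}$ has slope at most $-\mu/\tau$. It follows that coordinate $i_k$ of $\tilde\ell_{k-1}$ is positive at $t_k-\Delta$ and negative at $t_k+\Delta$. Let $\tilde t_k$ be its zero.

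The times $\tilde t_k$ increase, lie in $(0,\tau)$, and satisfy $\tilde\ell_k(\tilde t_k)=\tilde\ell_{k-1}(\tilde t_k)$. The other coordinates at $\tilde t_k$, and all coordinates at the two ends, are at least $\mu-\Lambda\Delta-e\ge\mu/2$. By linearity all coordinates are positive between these times. The pieces $\tilde\ell_k$ therefore form a $\tilde Q$-path with clearance $\mu/2$. Finally,

$$\|\tilde w-w\|_\infty\le e+2\Lambda\Delta\le5\Lambda^3e\le\chi.\qquad\square$$

We now let the outcome of the computation decide on which side the path passes the vertex of the wedge (2.2).

**Lemma 7.** *Fix $0<\delta\le1/2$, $0<c<2\delta\sqrt{1-\delta^2}$ and $0<\alpha_0\le1$. From a quantified Boolean formula one can construct, in polynomial time, a parallelepiped $\mathscr F=\{x:0\le Ax\le\mathbf 1\}$ with $A$ nonsingular, vectors $x$ and $s$, and a number $\mu>0$, such that*

(a) *the path is regular with clearance $\mu$, the skewness is at most $\delta$, and $1/4\le\|s\|\le1/3$;*

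(b) *for all $\alpha\in[\alpha_0,1]$, the last coordinate satisfies $\gamma_n(\alpha)>c\alpha\|s\|$ if the formula is true, and $\gamma_n(\alpha)<-c\alpha\|s\|$ if it is false.*

**Proof.** Rational points are dense on the unit circle. We can therefore choose $\psi\in(\pi/6,\pi/4)$, with rational sine and cosine, such that $\cos2\psi<\delta$ and $\sin4\psi>c$. Choose an integer $\kappa\ge8$ with

$$\Bigl(1-\frac3{\kappa\alpha_0}\Bigr)\sin4\psi>c. \tag{5.1}$$

Take $T,L,\ell_0,w$ from Lemma 5 and put

$$\tau=\kappa T,\qquad\Lambda=(2N\tau)^N,\qquad\varepsilon=\varepsilon_0/\Lambda^4 .$$

The constants implied below depend only on $\psi$ and $\kappa$. The rational constant $\varepsilon_0>0$ is taken sufficiently small in terms of $\psi,\kappa,\delta,c,\alpha_0$. Note that $N\varepsilon\le\varepsilon_0$ and $\tau\varepsilon\le\varepsilon_0$, and that $\log(1/\varepsilon)$ is polynomial in the size of the formula.

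*The first $N$ constraints.* For $Q=L$ we have $|\Sigma_i|\le I+2|L-I|$ entrywise, and $|L-I|^N=0$. A product of at most $T$ such matrices therefore has $\infty$-norm at most

$$\sum_{j<N}\binom Tj(2N)^j\le\Lambda .$$

The other bounds required of $\Lambda$ in Lemma 6 follow from Lemma 5.

Put $D=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^N)$, $A_0=DLD^{-1}$ and $G_0=A_0A_0^T$. The entries of $A_0$ are $L_{ij}\varepsilon^{i-j}$, so $\|A_0-I\|\le2\varepsilon$ and $(G_0)_{ii}=1+O(\varepsilon^2)$. In the coordinates $\tilde w=D^{-1}A_0y$, the regular reflective paths in the cone $A_0y\ge0$ are the $\tilde Q$-paths for

$$\tilde Q=D^{-1}G_0\operatorname{diag}(G_0)^{-1}D=L\,(D^{-2}L^TD^2)\operatorname{diag}(G_0)^{-1}.$$

The middle factor is unit upper triangular with entries $L_{ji}\varepsilon^{2(j-i)}$. Hence $\tilde Q_{ij}=L_{ij}+O(\varepsilon^2)$.

By Lemma 6 with $\chi=1/4$, there is a $\tilde Q$-path $\tilde w$ with first piece $\ell_0$, clearance $1/2$ and $\|\tilde w-w\|_\infty\le1/4$. In particular, all coordinates of $\tilde w$ are at least $3/4$ on $[T,\tau]$. The reflective path $y(t)=A_0^{-1}D\tilde w(t)$ has $\|y(0)\|=O(\varepsilon T)\le1$ and constant speed $O(\varepsilon)$.

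*The last two constraints.* Add variables $r$ and $z$, so that $n=N+2$, and impose

$$r\cos\psi\pm\zeta\sin\psi\ge0,\qquad\text{where }\ \zeta=z+\varepsilon^{N+1}(A_0y)_N . \tag{5.2}$$

Let $A$ be the matrix of all $n$ constraints in the variables $(y,r,z)$. It is block triangular and nonsingular. Start at $(y(0),\,2T,\,-16\varepsilon^{2N+1})$ with velocity $(y'(0),-1,0)$. The speed lies between $1$ and $1+O(\varepsilon)$.

Until a constraint (5.2) becomes tight, the first block follows $y(t)$, and

$$r=2T-t,\qquad\zeta=\varepsilon^{2N+1}(\tilde w_N(t)-16).$$

Thus $|\zeta|\le16\varepsilon^{2N+1}$, and $|\zeta|\ge7\varepsilon^{2N+1}$ for $t\ge T$. The first contact with (5.2) consequently occurs at a time in $(2T-1,2T)$, after all breakpoints of $y$.

Suppose that the formula is true. Then $\zeta<0$ at this contact, so the $+$ facet is met, and the other slack in (5.2) is $\Theta(\varepsilon^{2N+1})$. The velocity and the two normals differ by $O(\varepsilon)$ from those of the planar example, embedded in the $(r,z)$ plane. All the rates computed in that example are nonzero constants, so they keep their signs. Hence the $-$ facet is met after a further time $\Theta(\varepsilon^{2N+1})$, when the $+$ slack is $\Theta(\varepsilon^{2N+1})$. Thereafter both slacks increase at rates bounded away from zero, and $z'=\sin4\psi+O(\varepsilon)$.

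The first $N$ constraints do not interfere with this description. The two reflections change $y'$ by $O(\varepsilon^{N+1})$. Up to time $\tau$ they therefore change $D^{-1}A_0y$ by $O(\varepsilon\tau)\le1/4$, and its coordinates remain at least $1/2$.

It follows that

$$z(t)\ge(\sin4\psi-O(\varepsilon))(t-3T)\qquad(3T\le t\le\tau).$$

By (5.1), $z(t)$ exceeds $ct$ times the speed whenever $t\ge\alpha_0\tau$. If the formula is false then $\zeta>0$, the two facets exchange roles, and the same estimate holds for $-z$.

*Scaling.* Let $\gamma(\alpha)$ be the position at time $\alpha\tau$, divided by $4\tau$, and put $x=\gamma(0)$ and $s=\gamma'(0)$. Then (b) holds, $\|x\|\le1/8$, and $1/4\le\|s\|\le1/3$.

The rows of $A$ have norms in $[1,3/2]$. The hyperplanes of the upper bounds $Ax\le\mathbf 1$ are thus more than $1/2$ from $x$, and do not belong to $J$. Among the lower bounds, one cosine is $\cos2\psi+O(\varepsilon)$ and all others are $O(\varepsilon)$. The skewness is therefore at most $\cos2\psi+O(n\varepsilon)\le\delta$.

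The clearance is $\Omega(\varepsilon^{2N+1}/\tau)$, so we may take $\mu=\varepsilon^{2N+2}$. All of $A,x,s,\mu$ are explicit rationals of polynomial length. □

## 6. The threshold and its consequences

Let $\mathrm{PATH}(\delta,c)$ be the following problem. The input consists of $\mathscr F,x,s$ and $\mu>0$, with the promise that the path is regular with clearance $\mu$ and that the skewness is at most $\delta$. The output is a point within distance $c\|s\|$ of $\gamma(1)$. We call such a problem PSPACE-hard if a PSPACE-complete problem can be decided in polynomial time from any valid output for one instance.

We first record that the path can be followed in polynomial space.

**Lemma 8.** *Given $\mathscr F,x,s,\mu$ and $\chi>0$, where the path is regular with clearance $\mu$, a point within $\chi$ of $\gamma(1)$ can be computed in polynomial space. The time is polynomial in the input length and in $(1+\|s\|)/\mu$.*

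**Proof.** Assume $\mu\le1$, and let $V=1+\|s\|_1$. As in Lemma 6, each $t_k$ is at least $\mu/V$ from the neighboring breakpoints and from $0$ and $1$. So $K\le V/\mu$. Also, the signed distance to hyperplane $i_k$ has slope at most $-\mu$ along $\ell_{k-1}$. Put $e=\min(\chi,\mu^2/(8V))$ and $\Delta=2e/\mu$.

Store an affine map $\hat\ell$, initially $\ell_0$, by its values at $0$ and $1$. Among the slacks that decrease along $\hat\ell$ and vanish before time $1$, select the one that vanishes first. Reflect the two stored points in its hyperplane, round them with error at most $e\mu/V$, and repeat. If no slack qualifies, output $\hat\ell(1)$.

Suppose that the first $k-1$ selections were correct. Reflections are isometries, so $\hat\ell$ is within $e$ of $\ell_{k-1}$ on $[0,1]$. If $k\le K$, slack $i_k$ is positive along $\hat\ell$ at $t_k-\Delta$ and negative at $t_k+\Delta$. Every other signed distance at $t_k+\Delta$ is at least $\mu-V\Delta-e>0$. Hence $i_k$ is selected. If $k=K+1$, all slacks are positive at time $1$ and the procedure stops.

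The stored points stay within $2V+e$ of $x$, so polynomially many bits suffice. □

We can now state the main result.

**Theorem 9.** *Let $\delta\in(0,1/2]$ be rational and let $c>0$.*

- *If $c\ge2\delta\sqrt{1-\delta^2}$, then $\mathrm{PATH}(\delta,c)$ is solved in polynomial time by $R_\delta(x+s)$.*
- *If $c<2\delta\sqrt{1-\delta^2}$, then $\mathrm{PATH}(\delta,c)$ is PSPACE-hard, even when $\mathscr F$ is a parallelepiped and the path meets only facets through one vertex. It is solvable in polynomial time if and only if* P = PSPACE.

**Proof.** The first statement follows from Theorem 3, the inequality $\operatorname{dist}(x+s,\mathscr F)\le\|s\|$, and [11].

For the second, apply Lemma 7 with $\alpha_0=1$. Every point within $c\|s\|$ of $\gamma(1)$ has a positive last coordinate if the formula is true, and a negative one if it is false. Conversely, if P = PSPACE, then each of the polynomially many output bits in Lemma 8 can be computed in polynomial time. □

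A line search may choose its own stepsize, and one might hope that this freedom avoids the difficulty. Let $f$ be convex, with gradient $g$ at the current point, and let $\phi(\alpha)$ be the change in $f$ along the reflective path with initial direction $d$. The line search of [3, Fig. 9] has parameters $0<\sigma_l<\sigma_u<1$ and $\rho>0$. It accepts a stepsize $\alpha>0$ that is not a breakpoint if

$$\phi(\alpha)<\sigma_l\alpha g^Td,\qquad\text{and either}\quad\phi(\alpha)>\sigma_u\alpha g^Td\quad\text{or}\quad\alpha>\rho. \tag{6.1}$$

**Corollary 10.** *Fix $\sigma_l,\sigma_u,\rho$ and $\delta\in(0,1/2]$. There is a constant $\chi>0$ for which it is PSPACE-hard to compute a point within $\chi$ of some point accepted by (6.1). This holds even when $f$ is a strictly convex quadratic whose Hessian has condition number less than $3$, $d$ is its Newton direction, and the step $2d$ has skewness at most $\delta$ and a regular path.*

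**Proof.** Take the instance of Lemma 7 with $c=\delta$ and $\alpha_0=\frac12\min(1-\sigma_u,\rho)$. On $\mathbb R\times\mathscr F$ define

$$f(y_0,y)=\tfrac12(y_0-1)^2+\tfrac12\|y-x-y_0s/2\|^2 .$$

The Hessian is $M^TM$ for a matrix with $\|M-I\|=\|s\|/2\le1/6$, so its condition number is less than $3$. At $(0,x)$ we have $g=(-1,0)$ and $d=(1,s/2)$. The reflective path is $(\alpha,\gamma(\alpha/2))$ for $\alpha\le2$. No $\alpha\ge2$ is acceptable, since the first term of $f$ alone is then at least $f(0,x)$.

For $\alpha\le2$ we have $\|\gamma(\alpha/2)-x-\alpha s/2\|\le\alpha\|s\|$. Hence

$$1-\alpha\le\frac{\phi(\alpha)}{\alpha g^Td}\le1-\frac\alpha2 .$$

By continuity, acceptable stepsizes exist. By the left inequality, each of them exceeds $2\alpha_0$. Lemma 7(b) now shows that the last coordinate of every accepted point exceeds $\chi=\delta\alpha_0/4$ in absolute value, and that its sign gives the value of the formula. □

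The question in [3] is posed for equality constraints with bounds, with attention to sparsity. In that setting we take reflections, distances and angles in the null space of the equality constraints.

**Corollary 11.** *The hardness in Theorem 9 persists for feasible sets given by homogeneous linear equations and bounds, with at most three nonzeros in each row and each column of the equation matrix.*

**Proof.** Choose $\delta_1<\delta$ and $c_1>c$ with $c_1<2\delta_1\sqrt{1-\delta_1^2}$, and apply Lemma 7 to these constants with $\alpha_0=1$. Leave $x$ free, and introduce variables $p_{ij},q_{ij}$ subject to

$$p_{1j}=\eta x_j,\qquad p_{i+1,j}=p_{ij},\qquad q_{i1}=A_{i1}p_{i1},\qquad q_{ij}=q_{i,j-1}+A_{ij}p_{ij}\quad(j>1),$$

and to the bounds $0\le q_{in}\le\eta$. These equations have the required sparsity, and the bounds say that $0\le Ax\le\mathbf 1$.

The null space is $\{(x,\eta Wx)\}$, where each entry of $W$ is $0$, $1$ or an entry of $A$. In the parameter $x$ its inner product is $I+\eta^2W^TW$. The only effect on the reflection law (4.1) is to replace $G=AA^T$ by $A(I+\eta^2W^TW)^{-1}A^T$.

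For the original law, every product of the $\Sigma_i$ has the form $AUA^{-1}$ with $U$ orthogonal. Lemma 6 thus applies to $A\gamma$ with a value of $\Lambda$ of polynomial length. Consequently an $\eta>0$ of polynomial length makes the changes in the path, the step length and the skewness smaller than any prescribed constant, and reduces the clearance by at most a constant factor. Since $\delta_1<\delta$ and $c_1>c$, the reduction remains valid. □

## 7. Concluding remarks

For skewness at most $1/2$, the map (1.2) is a best possible polynomial-time substitute for the reflective transformation, in the sense of worst-case error. At $\delta=0$ it is $2\Pi-I$, which agrees with $R$ for short steps in a box. Its value need not be feasible, but a second projection restores feasibility without increasing the error. We have not analyzed the convergence of a minimization method built on it.

The results have three limitations. First, for $\delta>1/2$ we know only that the threshold lies between $\sqrt3/2$ and $1$, and that Theorem 3 bounds it from above while $\delta<1/\sqrt2$. The value $1$ is attained by returning $x$.

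Second, the lower bound concerns mirror reflection. In a parallelepiped one can instead apply $R$ to the slacks $Ax$, which gives a cheap oblique reflection. Theorem 9 shows that two laws which coincide in a box can have very different costs after an arbitrarily small shear.

Third, the hard paths have exponentially small clearance. Lemma 8 shows that a step of bounded length with inverse-polynomial clearance can be followed in polynomial time. Whether the path can be evaluated in expected polynomial time after a random perturbation of $x$ and $s$ of inverse-polynomial size is a question we leave open.
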